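# Boltzmann Projection without Realizability in KL-Regularized RLVR: Global KL Transfer, Horizon-Free Recurrent Gaps, and a Sharp Horizon Exponent

Claude

*Autonomous unpublished manuscript*

## Abstract

Boltzmann-weighted supervised fine-tuning (SFT) recovers the optimizer of KL-regularized reinforcement learning with verifiable rewards (RLVR) whenever the model can represent that optimizer. Otherwise it minimizes the wrong direction of KL divergence, and the guarantees of Shu et al. rely on a local comparison between the two directions. This paper determines what remains without locality, for autoregressive classes that contain the reference policy and choose each token freely from a summary of the history. Let $T$ be the completion length and $B$ the reward range divided by the temperature. If the summary is updated recurrently, forward KL controls the RLVR gap of the projection with the sharp constant $\Theta(1+B)$. The worst-case ratio of this gap to the best gap in the class is then $\Theta\big((1+B)\min\{T,\sqrt{1+B}\,e^{B/2}\}\big)$. For general summaries, the ratio is $\Theta_B\big(T^{1+\tanh(B/4)}\big)$. The exponent comes from a sharp inequality for policies that switch between the reference and the target. The lower bounds use one prompt, a binary verifier, infinite data, and exact optimization. Retuning the reward weights does not improve them.

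## 1 Introduction

RLVR trains a language model against an automatic verifier, usually with a KL penalty toward a reference policy. Its main cost is generating fresh rollouts throughout training. Weighted SFT avoids that cost by sampling once and fitting a weighted likelihood [1–3]. Shu et al. [4] identify the weights that make this substitution exact. Under reference sampling they must be proportional to $\exp(r/\beta)$, and their method, BOLT, then computes the forward-KL projection of the RLVR optimizer onto the model class.

The substitution is exact when the class contains the optimizer. A verifier, however, may read parts of a completion that the model has not retained. In that case the best RLVR policy in the class is the reverse-KL projection, and the two projections differ. Shu et al. compare them through a transfer constant $\kappa_\rho$ and an approximation factor $\Gamma_\rho$ [4, Theorem 9 and Appendix C]. Both are derived from a pointwise bound on the density ratio between target and fit, and the explicit sufficient regime has $B<\log 2$. They also show that no global transfer holds for arbitrary pairs of distributions.

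A fine-tuning problem does not produce an arbitrary pair. The class contains the reference, the target is a bounded tilt of the reference, and the fit is a likelihood projection. This paper uses these three facts to determine both quantities, up to constant factors, for context-limited autoregressive classes (Section 2).

The answer depends on how the context is computed. For recurrent contexts, such as sliding windows and finite-state memories, both quantities are bounded independently of the horizon (Section 3). For general contexts, including fixed sparse attention masks, the approximation factor is a power of the horizon. Its exponent rises from $1$ to $2$ as the temperature falls (Section 4). The best gap in the class can then tend to zero while the gap of BOLT tends to infinity. Section 5 shows that two broad families of alternative weights pay the same price.

| Context | Transfer constant $\kappa$ | Approximation factor $\Gamma$ |
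|---|---|---|
| Recurrent | $\Theta(1+B)$ | $\Theta\big((1+B)\min\{T,\sqrt{1+B}\,e^{B/2}\}\big)$ |
| General | $\Theta_B(T)$ | $\Theta_B\big(T^{1+\tanh(B/4)}\big)$ |

## 2 Context-Limited Policies and Projection Factors

### 2.1 Weighted SFT Averages the Target within a Context

Prompts follow a fixed distribution on a finite set. A completion has $T\ge2$ tokens from a finite alphabet. A *history* is $h=(x,y_{1:t})$, and it is terminal if $t=T$. For a policy $Q$, write $Q(h)$ for the probability of $h$, $Q_h$ for the next-token law, and $Q^h$ for the law of the whole continuation. Divergences between policies refer to the joint law of prompt and completion.

Let $\mu$ be the reference policy. Only tokens of positive reference probability are considered, since any other token gives infinite KL cost. The reward satisfies $r\in[r_{\min},r_{\max}]$, and
$$
B\triangleq\frac{r_{\max}-r_{\min}}{\beta}>0,\qquad b\triangleq e^{B/2}.
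$$
The objective $\mathcal J(Q)=\mathbb E_Q[r]-\beta\,\mathrm{KL}(Q\|\mu)$ is maximized by the Boltzmann policy $P(y\mid x)\propto\mu(y\mid x)e^{r(x,y)/\beta}$. Set
$$
R(Q)\triangleq\mathrm{KL}(Q\|P),\qquad F(Q)\triangleq\mathrm{KL}(P\|Q).
$$
Substituting the formula for $P$ gives $\mathcal J(P)-\mathcal J(Q)=\beta R(Q)$. Thus $R$ is the RLVR gap in units of $\beta$.

A *context map* $\sigma$ partitions the nonterminal histories of each length into *states*. The class $\Pi_\sigma$ contains every policy whose next-token law depends only on the state. Fine-tuning starts from the reference, so we assume $\mu\in\Pi_\sigma$. The map is *recurrent* if the current state and token determine the next state.

The population BOLT loss is $F$ plus a constant [4, Theorem 3]. It separates over states, and its minimizer in $\Pi_\sigma$ is
$$
\hat\pi_s=\frac1{d(s)}\sum_{h\in s}P(h)P_h,\qquad d(s)\triangleq\sum_{h\in s}P(h).\tag{1}
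$$
The exact empirical fit converges to (1) as the weighted token counts converge. Hence $R(\hat\pi)$ is the gap left after sampling and optimization errors have vanished.

### 2.2 Two Factors Measure the Price of Projection

Define
$$
\kappa(B,T)\triangleq\sup\frac{R(\hat\pi)}{F(\hat\pi)},\qquad
\Gamma(B,T)\triangleq\sup\frac{R(\hat\pi)}{\min_{Q\in\Pi_\sigma}R(Q)}.\tag{2}
$$
The suprema range over all instances with the given $B,T$ and with $P\notin\Pi_\sigma$. The subscript "rec" restricts them to recurrent maps, and "all" imposes no restriction. These are the global counterparts of $\kappa_\rho$ and $\Gamma_\rho$ for the population fit. In particular, $\Gamma$ compares weighted SFT with exact RLVR in the same class.

Throughout, $c,C$ are positive universal constants, and $c_B,C_B$ depend only on $B$. Their values may change between lines.

## 3 Horizon-Free Replacement Theory for Recurrent Contexts

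The density ratio $\hat\pi/P$ is a product of $T$ token ratios, so it need not stay bounded. Recurrence supplies a weaker property that is enough: the fit visits every state with the same probability as the target. Theorem 1 turns this property into a global transfer bound (proofs for this section are in Appendices B and D).

**Theorem 1 (Global Forward-to-Reverse Transfer).** *For all $B>0$ and $T\ge2$,*
$$
c(1+B)\le\kappa_{\rm rec}(B,T)\le C(1+B).
$$
*In particular, every recurrent instance satisfies*
$$
\mathcal J(P)-\mathcal J(\hat\pi)\le C(\beta+r_{\max}-r_{\min})\min_{Q\in\Pi_\sigma}F(Q).
$$

This is the population form of the one-shot certificate in [4], with no local hypothesis. Comparing with RLVR takes a further step. RLVR can abandon a rare family of long completions at a cost close to its probability. Weighted SFT must fit every token of that family, and these tokens can disturb many states. Theorem 2 gives the worst case.

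**Theorem 2 (Recurrent Replacement Factor).** *For all $B>0$ and $T\ge2$,*
$$
c\le\frac{\Gamma_{\rm rec}(B,T)}{(1+B)\min\{T,\sqrt{1+B}\,e^{B/2}\}}\le C.
$$

**Remark.** The exponent $B/2$ comes from a balance. For a long completion to cross $n$ contested states, the reference must leave each of them with probability about $1/n$, up to logarithms. A short completion that is rewarded for leaving then fails under $P$ with probability about $ne^{-B}$. The benchmark pays $1/n$ to abandon the long completions and $ne^{-B}$ to abandon the failures. These costs meet at $n\approx e^{B/2}$.

The same construction affects accuracy. It covers success filtering, raw-reward weights, and Boltzmann weights at every temperature.

**Proposition 3 (Pass-Rate Collapse).** *Let $2\le n\le\frac13\sqrt B\,e^{B/2}$. There is a recurrent instance with $T=n+1$ and a binary verifier in which some $Q\in\Pi_\sigma$ has pass rate $1$ and $R(Q)\le Cn^{-1/2}$. For every nonzero, nonnegative, nondecreasing weight $\phi(r)$, reference-sampled weighted SFT has pass rate at most $2n^{-1/2}$.*

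## 4 A Sharp Horizon Exponent for General Contexts

Without recurrence, the fit can reach states much more often than the target does. Its errors then compound at a rate set by the temperature (proofs in Appendices C and D).

**Theorem 4 (Temperature–Horizon Law).** *For all $B>0$ and $T\ge2$,*
$$
c_BT\le\kappa_{\rm all}(B,T)\le C_BT,\qquad
c_BT^{1+\tanh(B/4)}\le\Gamma_{\rm all}(B,T)\le C_BT^{1+\tanh(B/4)}.
$$
*For $T\ge10$, one instance with a single prompt and a binary verifier has*
$$
\min_{Q\in\Pi_\sigma}R(Q)\le C_B/T,\qquad R(\hat\pi)\ge c_BT^{\tanh(B/4)}.
$$

The reference always satisfies $R(\mu)\le B$. At every fixed temperature, exact BOLT can therefore be arbitrarily worse than no training, even in a class that almost contains the target.

The exponent has the following origin. A completion drawn from $P$ accumulates at most $B$ nats of expected KL divergence from $\mu$. The long completions that disturb the fit therefore pull it mainly toward the reference. The fit resembles a policy that follows $P$ at some histories and $\mu$ at others. Although $P/\mu$ is bounded, such a policy can be far from both. Proposition 5 says how far.

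**Proposition 5 (Switching Inequality).** *Let $p\triangleq\coth(B/4)=(b+1)/(b-1)$. If $G_h\in\{P_h,\mu_h\}$ at every history, then for every $h$ and $\lambda>0$,*
$$
P^h\big(G^h/P^h>\lambda\big)\le C_B\lambda^{-p}.
$$
*The constant is independent of $T$, and $p$ cannot be increased.*

**Remark.** Switching can raise the probability of an event from $1/T$ to order $T^{-1+1/p}$. If that event costs order $T$ nats, the gap is $T^{1/p}$. Dividing by a benchmark gap of $1/T$ gives the exponent in Theorem 4.

**Remark.** The lower bounds also hold for a fixed attention mask. Replace each step by three tokens: a symbol encoding the history, a symbol encoding its state, and the original token. The first reads the previous history symbol and the previous original token. Each of the other two reads its immediate predecessor. Make the reference deterministic on the first two. This triples $T$ and preserves $R$ and $F$, while each position reads at most two of the last three tokens.

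## 5 Static Reweighting Cannot Lower the Price

The hard instances have one prompt, so prompt normalization has no effect on them. Corollary 6 rules out two larger changes to the weights (proof in Appendix D). A positive gap in a realizable instance counts as an infinite factor.

**Corollary 6 (Optimality of Boltzmann Weights).** *The lower bounds on $\Gamma$ in Theorems 2 and 4 remain valid for each of the following families:*

1. *any sampler and any nonnegative sequence weights, chosen from $(\mu,r,\beta)$ without knowledge of $\sigma$;*
2. *reference sampling with weights $\phi(r)\ge0$, where $\phi$ is tuned with full knowledge of the instance.*

BOLT belongs to both families. The bounds on $\Gamma$ therefore give the minimax approximation factor of each.

## 6 Related Work and Positioning

**Weighted likelihood and regularized RL.** Reward-weighted regression, reward-augmented likelihood, and self-training turn rewards into supervised weights [1–3]. The Boltzmann projection is developed for RLVR in [4] and for multi-turn training in [5]. The closest result is the local comparison in [4, Appendix C]. The bounds here replace its density-ratio hypothesis by a structural assumption on the class, and they come with matching examples.

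**Error amplification under misspecification.** Quadratic compounding in behavior cloning is classical [6], while log-loss avoids horizon dependence under realizability [7]. Rohatgi et al. [8] prove an $\Omega(T)$ barrier for next-token objectives in squared Hellinger distance. The use of rare completions that influence many positions follows that line of work. Proposition 11 below shows that, for recurrent contexts, the amplification saturates when the target is a bounded tilt of an in-class reference. Xu et al. [9] obtain horizon-free approximation factors in forward KL. Liu et al. [10] obtain reverse-KL oracle inequalities for truncated distillation objectives, under moment or likelihood-ratio bounds that may grow with the horizon. Our results concern the reverse KL of the unmodified likelihood projection and assume no such bound on the class.

**Probabilistic tools.** Preservation of state marginals by a Markov policy goes back to Derman and Strauch [11]. The proofs also use a KL–Hellinger comparison [12], approximate subadditivity of Hellinger distance [13], and Khas'minskii's moment argument [14]. Proposition 5 is a reverse Hölder estimate of the kind studied for exponential martingales in [15]. Its proof uses Burkholder's method of special concave functions [16], with a function built for this problem.

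## 7 Discussion and Scope

Matching the Boltzmann target does not by itself make weighted SFT competitive with RLVR. In a recurrent class, the loss factor is horizon-free but can be exponential in the inverse temperature. In a general class, it can be superlinear in the horizon at every temperature. Neither effect is caused by missing rollouts or an inaccurate normalizer.

The results concern worst-case population fits. The upper bounds require an unrestricted next-token law in each state, so they do not cover arbitrary neural parameterizations. The hard instances use alphabets that grow with $T$. We have not optimized the dependence on $B$ of the constants in Theorem 4. Finite-sample rates, token-level weights, and refreshed sampling remain open in this setting.

## Appendix A. Hellinger Calculus on the Token Tree

The upper bounds pass through the squared Hellinger distance
$$
H^2(u,v)\triangleq\tfrac12\sum(\sqrt u-\sqrt v)^2=1-\sum\sqrt{uv}.
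$$
It is jointly convex, and it satisfies $H^2(u,w)\le2H^2(u,v)+2H^2(v,w)$ and $2H^2(u,v)\le\mathrm{KL}(u\|v)$. If $u\le Mv$, then
$$
\mathrm{KL}(u\|v)\le(4+2\log M)H^2(u,v),\qquad
\mathbb E_u\log^2(u/v)\le(2+\log M)\mathrm{KL}(u\|v).\tag{3}
$$
These standard bounds follow by integrating two scalar inequalities against $v$. With $\psi(t)=t\log t-t+1$, they are $\psi(t)\le(2+\log_+t)(\sqrt t-1)^2$ and $t\log^2t\le(2+\log_+t)\psi(t)$.

Let $\bar r$ be the midpoint of the reward range, and set
$$
z(h)\triangleq\mathbb E_{\mu^h}e^{(r-\bar r)/\beta}\in[1/b,b].
$$
Then $z$ is a martingale under $\mu$. For every extension $h'$ of $h$,
$$
\frac{P(h'\mid h)}{\mu(h'\mid h)}=\frac{z(h')}{z(h)}\in[e^{-B},e^B].\tag{4}
$$
By (1), $\hat\pi_s/\mu_s$ also lies in $[e^{-B},e^B]$.

A sum $\sum_t$ along a continuation runs over its nonterminal histories $h_t$, including the starting one, and $s_t=\sigma(h_t)$. Put $\gamma(h)\triangleq H^2(P_h,\mu_h)$. The KL chain rule and (4) give
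$$
\mathbb E_{P^h}\sum_t\gamma(h_t)\le\tfrac12\mathrm{KL}(P^h\|\mu^h)\le B/2.\tag{5}
$$
Every history counts as a prefix of itself. An *antichain* is a set of nonterminal histories none of which is a proper prefix of another.

**Lemma 7 (Stopped Hellinger Bounds).** *Let $Q,G$ be policies, $\epsilon=H^2(Q,G)$, and $\mathcal C$ an antichain. Then:*

(a) $\displaystyle\epsilon=\sum_{h\text{ with no prefix in }\mathcal C}\sqrt{Q(h)G(h)}\,H^2(Q_h,G_h)+\sum_{h\in\mathcal C}\sqrt{Q(h)G(h)}\,H^2(Q^h,G^h)$.

(b) *Both $\sum_{\mathcal C}(\sqrt{Q(h)}-\sqrt{G(h)})^2$ and $\sum_{\mathcal C}Q(h)H^2(Q^h,G^h)$ are at most $2\epsilon$.*

(c) *With $S=\sum_tH^2(Q_{h_t},G_{h_t})$, we have $\epsilon\le36\,\mathbb E_Q\min\{1,S\}$.*

*The same statements hold for continuation laws.*

*Proof.* For (a), telescope the identity
$$
\sum_a\sqrt{Q(ha)G(ha)}=\sqrt{Q(h)G(h)}\,\big(1-H^2(Q_h,G_h)\big).
$$

For (b), put $\alpha=1-H^2(Q^h,G^h)$. The completions of $h$ contribute $Q(h)+G(h)-2\alpha\sqrt{Q(h)G(h)}$ to $2\epsilon$. This is at least $(\sqrt{Q(h)}-\sqrt{G(h)})^2$. It is also at least $Q(h)(1-\alpha^2)\ge Q(h)(1-\alpha)$.

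For (c), let $\mathcal C$ consist of the first histories at which $G(h)>36Q(h)$ or the strictly earlier terms of $S$ sum to more than $1$. The first sum in (a) is at most $6\mathbb E_Q\min\{2,S\}$. Members of $\mathcal C$ with $G(h)\le36Q(h)$ contribute at most $6Q(S>1)$. Each other member satisfies
$$
\sqrt{Q(h)G(h)}\le\tfrac6{25}\big(\sqrt{Q(h)}-\sqrt{G(h)}\big)^2.
$$
By (b), $\epsilon\le18\,\mathbb E_Q\min\{1,S\}+\frac{12}{25}\epsilon$, which implies (c). ∎

Fix a comparator $Q$ and let $\epsilon=H^2(P,Q)$. Call a nonterminal history *dropped* if some prefix $h'$ has $Q(h')<P(h')/4$. Otherwise call it *kept*.

**Lemma 8 (Kept and Dropped Histories).** *The $P$-probability of reaching a dropped history is at most $8\epsilon$. Moreover,*
$$
\sum_{\rm kept}P(h)H^2(P_h,Q_h)\le2\epsilon,\qquad
\sum_{\rm dropped}P(h)\le8T\epsilon,\qquad
\sum_{\rm dropped}P(h)\gamma(h)\le4B\epsilon.
$$

*Proof.* The first dropped histories form an antichain on which $(\sqrt P-\sqrt Q)^2\ge P/4$. Lemma 7(b) bounds its mass. On kept histories, $\sqrt{PQ}\ge P/2$, so Lemma 7(a) with $\mathcal C=\emptyset$ gives the first sum. The second uses the horizon bound, and the third uses (5). ∎

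## Appendix B. Upper Bounds for Recurrent Contexts

Assume that $\sigma$ is recurrent. For $Q\in\Pi_\sigma$, the continuation law depends only on the state, so we write $Q^s$. The two upper bounds meet at the cumulative token error
$$
D(Q)\triangleq\sum_hP(h)H^2(P_h,Q_h)\le F(Q)/2.
$$

The fit visits each state $s$ with probability $d(s)$. This holds at the first position. If it holds at some position, (1) shows that the state–token pair has the same law under $\hat\pi$ and $P$. That pair determines the next state, which completes the induction.

**Lemma 9 (Accumulated Cost).** *Let $Q\in\Pi_\sigma$, let $k\ge0$ be a function of the state, and put $A=\sum_tk(s_t)$.*

(a) *If $Q^s(A\le\Lambda)\ge\theta$ for all $s\in\mathcal S$, then $\mathbb E_{Q^s}\sum_tk(s_t)\mathbf 1\{s_t\in\mathcal S\}\le\Lambda/\theta$ for every $s$.*

(b) *If $\mathbb E_{\mu^s}A\le K$ for every $s$, then $\mathbb E_{P^h}A\le2K(1+B)$ for every $h$.*

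*Proof.* On every path,
$$
\sum_tk(s_t)\mathbf 1\Big\{\sum_{u\ge t}k(s_u)\le\Lambda\Big\}\le\Lambda.
$$
Take expectations and condition each indicator on $h_t$ to obtain (a).

For (b), use $A^n\le n!\sum_{t_1\le\dots\le t_n}\prod_ik(s_{t_i})$. Successive conditioning gives $\mathbb E_{\mu^s}A^n\le n!K^n$, so $\mathbb E_{\mu^s}e^{A/(2K)}\le2$. By (4), $\mathbb E_{P^h}e^{A/(2K)}\le2e^B$. Jensen's inequality finishes the proof. ∎

**Proposition 10 (Token Error Controls the Gap).** $R(\hat\pi)\le C(1+B)D(\hat\pi)$.

*Proof.* Put $\bar B=B+2$ and $\Lambda=15\bar B$. Define
$$
k(s)=\mathrm{KL}(\hat\pi_s\|\mu_s)\le B,\qquad \ell(h)=H^2(P_h,\hat\pi_h).
$$
Call $s$ *good* if $\hat\pi^s(\sum_tk(s_t)\le\Lambda)\ge1/2$, and *bad* otherwise.

*Step 1: a bad state forces token error.* Start from a history $h$ in a bad state. Call step $t$ active if $\sum_{u<t}k(s_u)\le\Lambda$. Let $A$ be the sum of $k(s_t)$ over active steps, so $A\le16\bar B$. Let $f$ be the sum over active steps of $\log(\hat\pi_{s_t}/\mu_{s_t})$, evaluated at the emitted tokens.

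Under $\hat\pi^h$, the variable $f-A$ is a sum of martingale differences. By (3),
$$
\mathbb E(f-A)^2\le\bar B\,\mathbb EA\le16\bar B^2.
$$
Badness gives $\hat\pi^h(A>15\bar B)>1/2$. Chebyshev's inequality therefore gives
$$
\hat\pi^h(f\ge\bar B)\ge\tfrac12-\tfrac{16}{196}>0.4.
$$
Let $G$ follow $\hat\pi$ on active steps and $P$ afterwards. On $\{f\ge\bar B\}$, (4) gives $G^h/P^h\ge e^{f-B}\ge e^2$. Hence $H^2(P^h,G^h)\ge0.2(1-e^{-1})^2>1/13$. By Lemma 7(c),
$$
\mathbb E_{P^h}\sum_{t\text{ active}}\ell(h_t)\ge1/468.
$$

Multiply by $P(h)k(\sigma(h))$ and sum over histories in bad states. On a fixed path, $\ell(h_u)$ is counted only from starting times $t\le u$ with $\sum_{t\le v<u}k(s_v)\le\Lambda$. The weights $k(s_t)$ of those times sum to at most $\Lambda+B$. Thus
$$
\sum_{s\text{ bad}}d(s)k(s)\le468\cdot16\,\bar B\,D(\hat\pi).\tag{6}
$$

*Step 2: split the reverse KL.* Let $\mathcal C$ consist of the first nonterminal histories with $\hat\pi(h)>4P(h)$. Lemma 7(b,c) gives
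$$
\hat\pi(\mathcal C)\le8H^2(P,\hat\pi)\le288D(\hat\pi).
$$
In the chain rule for $R(\hat\pi)$, histories with no prefix in $\mathcal C$ contribute at most $4(4+4B)D(\hat\pi)$. This uses (3) and $\hat\pi_h/P_h\le e^{2B}$. The remaining contribution is
$$
\sum_{h\in\mathcal C}\hat\pi(h)\mathrm{KL}(\hat\pi^h\|P^h)
\le\sum_{h\in\mathcal C}\hat\pi(h)\Big(B+\mathbb E_{\hat\pi^h}\sum_tk(s_t)\Big).
$$
By Lemma 9(a), good states contribute at most $2\Lambda\hat\pi(\mathcal C)$. Since $\hat\pi$ visits $s$ with probability $d(s)$, bad states contribute at most the left side of (6). Every term is at most $C\bar BD(\hat\pi)$. ∎

**Proposition 11 (Horizon-Free Token Error).** *For every $Q\in\Pi_\sigma$,*
$$
\tfrac1{36}H^2(P,\hat\pi)\le D(\hat\pi)\le C\min\{T,\sqrt{1+B}\,e^{B/2}\}\,H^2(P,Q).
$$

*Proof.* The first inequality is Lemma 7(c). For any $G\in\Pi_\sigma$, convexity and (1) give $\sum_sd(s)H^2(\hat\pi_s,G_s)\le D(G)$. Consequently,
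$$
D(\hat\pi)\le4D(G).\tag{7}
$$
Let $\epsilon=H^2(P,Q)$. Lemma 8 gives $D(Q)\le(2+8T)\epsilon$, which proves the bound involving $T$.

For the other bound, we reset $Q$ to the reference on a suitable set of states. Define
$$
\eta(s)=H^2(Q_s,\mu_s),\qquad \alpha(s)=1-H^2(Q^s,\mu^s),\qquad L_s=Q^s/\mu^s,
$$
with $\alpha=1$ at terminal histories. For $\delta>0$, let
$$
U=\big\{s:\ \alpha(s)<\delta\ \text{ and }\ \mu^s(L_s<e^{-B}/4)>1/2\big\}.
$$
Set $G_s=\mu_s$ on $U$ and $G_s=Q_s$ elsewhere.

*Step 1: states outside $U$.* Put $v=2\alpha/\delta$, and let $v'$ be its value after the next token $a$. Since $v=\sum_a\sqrt{Q_s(a)\mu_s(a)}\,v'$, Cauchy–Schwarz gives
$$
v-1+\eta=\sum_a\sqrt{Q_s(a)\mu_s(a)}\,(v'-1)\le\big(\mathbb E_{\mu_s}(v'-1)_+^2\big)^{1/2}.
$$
Therefore $\mathbb E_{\mu_s}(v'-1)_+^2\ge(v-1)_+^2+2\eta(v-1)_+$. Telescoping and using $v\le2/\delta$ gives, from every starting state,
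$$
\mathbb E_{\mu^s}\sum_t\eta(s_t)\mathbf 1\{\alpha(s_t)\ge\delta\}\le2/\delta^2.
$$

Next put $A=\sum_t\eta(s_t)$. Since $(1-\eta)e^\eta\le1$, stepwise conditioning gives $\mathbb E_{\mu^s}[\sqrt{L_s}\,e^A]\le1$. With $\Lambda=B/2+\log8$, it follows that
$$
\mu^s(L_s\ge e^{-B}/4,\ A>\Lambda)\le1/4.
$$
Every state that fails the second condition defining $U$ thus has $\mu^s(A\le\Lambda)\ge1/4$, and Lemma 9(a) applies to these states. Combining the two cases gives
$$
\mathbb E_{\mu^s}\sum_t\eta(s_t)\mathbf 1\{s_t\notin U\}\le K\triangleq2/\delta^2+2B+9.
$$
On dropped histories, use $H^2(P_h,Q_h)\le2\gamma(h)+2\eta(\sigma(h))$. Lemmas 8 and 9(b) yield
$$
\sum_{\sigma(h)\notin U}P(h)H^2(P_h,G_h)\le\big(2+8B+32K(1+B)\big)\epsilon.\tag{8}
$$

*Step 2: states in $U$.* Let $s=\sigma(h)\in U$. By (4), $1/(bz(h))\le P^h/\mu^h\le b/z(h)$. This gives
$$
1-H^2(P^h,Q^h)\le\delta\sqrt{b/z(h)},\qquad
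H^2(P^h,Q^h)\ge\frac1{16bz(h)}.\tag{9}
$$
The first bound uses $\alpha(s)<\delta$. For the second, restrict to $\{L_s<e^{-B}/4\}$. This event has reference probability above $1/2$, and $Q^h\le P^h/4$ on it.

Put $z_j=4^{1-j}b\delta^2$ for $j\ge0$. Among histories with state in $U$, first consider those with $z(h)>z_0$. By (9) and Lemma 7(b), $P$ reaches one with probability at most $4\epsilon$. By (5), they contribute at most $2B\epsilon$ to $\sum P(h)\gamma(h)$.

Now consider those with $z_{j+1}<z(h)\le z_j$. The second bound in (9) shows that $P$ reaches one with probability at most $32bz_j\epsilon$. By (4),
$$
\mathbb E_{a\sim P_h}z(ha)^{-1/2}=z(h)^{-1/2}(1-\gamma(h)).
$$
Telescoping gives $\mathbb E_{P^h}\sum_t\gamma(h_t)z(h_t)^{-1/2}\le z(h)^{-1/2}$. From the first visit to this range, the expected sum of $\gamma$ within the range is therefore at most $\sqrt{z_j/z_{j+1}}=2$. Summing over $j$,
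$$
\sum_{\sigma(h)\in U}P(h)\gamma(h)\le2B\epsilon+64b\epsilon\sum_{j\ge0}z_j\le(2B+342e^B\delta^2)\epsilon.\tag{10}
$$

Choose $\delta^2=\sqrt{1+B}\,e^{-B/2}$. Since $(1+B)^2\le C\sqrt{1+B}\,e^{B/2}$, equations (8) and (10) give $D(G)\le C\sqrt{1+B}\,e^{B/2}\epsilon$. Apply (7). ∎

*Proof of the upper bounds in Theorems 1 and 2.* For Theorem 1, combine Proposition 10 with $D\le F/2$. For Theorem 2, combine Propositions 10 and 11 with $H^2(P,Q)\le R(Q)/2$. ∎

## Appendix C. Switching Policies and General Contexts

The general upper bound has two parts. The first controls switching policies. The second shows that $\hat\pi$ is close to a mixture of them.

*Proof of Proposition 5.* Let $L_t$ be the running density of $G^h$ with respect to $\mu^h$, let $L$ be its final value, and put $z_t=z(h_t)$. By (4), after adjusting constants it suffices to show $\mu^h(L>\lambda)\le C_B\lambda^{-p}$ for $\lambda\ge b$. Define
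$$
u_t=\frac{L_t\max\{1,1/z_t\}}{b\lambda},\qquad
g_\nu(z)=\frac{1+z-\nu|z-1|}{\nu(\nu^2-1)},\qquad
W_t=u_t^pg_p(z_t)-u_t^{p+1}g_{p+1}(z_t).
$$
Initially $u_0\le1/\lambda\le1/b$, so $W_0\le C_B\lambda^{-p}$. Stop when $u_t>1/b$ or the completion ends.

*The stopped process is a supermartingale under $\mu$.* A reference step leaves $L_t$ unchanged, and a target step leaves $L_t/z_t$ unchanged. As a function of the next value $z\in[1/b,b]$, the next value of $u$ is respectively
$$
u(z)=w\max\{1,1/z\}\qquad\text{or}\qquad u(z)=w\max\{1,z\}.
$$
In both cases $w\le u_t\le1/b$, so $u(z)\le1$. Also $u(z_t)=u_t$.

For $\nu>1$, the function $u(z)^\nu g_\nu(z)$ is continuously differentiable. Indeed, its two one-sided derivatives at $z=1$ both equal $w^\nu(1\mp\nu)/[\nu(\nu^2-1)]$, with the minus sign for a reference step. On the side of $1$ where $u$ is constant, it is affine. On the other side, differentiation gives
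$$
\frac{d^2}{dz^2}\big[u(z)^\nu g_\nu(z)\big]=-u(z)^\nu\frac{|z-1|}{z^2}.
$$
Since $u^p\ge u^{p+1}$, the next value of $W$ is concave in $z$. As $z_t$ is a $\mu$-martingale, Jensen's inequality proves the claim.

*The process is large at a crossing.* The choice $p=(b+1)/(b-1)$ makes $g_p\ge0$ on $[1/b,b]$. Also $g_p>g_{p+1}$ there: the denominator of $g_p$ is smaller, and its numerator is strictly larger except at $z=1$, where both numerators equal $2$. Compactness gives
$$
W_t\ge u_t^{p+1}(g_p-g_{p+1})(z_t)\ge c_Bu_t^{p+1}
$$
up to and including the stopping time. The event $L>\lambda$ forces $u_t>1/b$ at that time. Optional stopping gives $\mu^h(L>\lambda)\le C_B\lambda^{-p}$.

Finally, an exponent $p'>p$ would make the next proof yield $\Gamma_{\rm all}\le C_BT^{1+1/p'}$. This would contradict the construction in Appendix D.3. ∎

*Proof of the upper bounds in Theorem 4.* Since $\hat\pi/P\le e^{2BT}$, (3) gives $R(\hat\pi)\le(2+2BT)F(\hat\pi)$. This bounds $\kappa_{\rm all}$.

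For $\Gamma_{\rm all}$, fix $Q\in\Pi_\sigma$ and let $\epsilon=H^2(P,Q)\le R(Q)/2$. Let $\rho_s$ be the fraction of $d(s)$ carried by dropped histories. For $h\in s$, define
$$
G_h=(1-\rho_s)P_h+\rho_s\mu_s,\qquad \bar Q_s=(1-\rho_s)Q_s+\rho_s\mu_s.
$$
By Lemma 8, $\omega\triangleq\sum_sd(s)\rho_s\le8T\epsilon$.

*Step 1: $\hat\pi$ is close to $G$ along target rollouts.* Joint convexity, (1), and Lemma 8 give
$$
\sum_sd(s)H^2(\hat\pi_s,\bar Q_s)\le\sum_{\rm kept}P(h)H^2(P_h,Q_h)+\sum_{\rm dropped}P(h)\gamma(h)\le(2+4B)\epsilon.
$$
Convexity also gives $H^2(\bar Q_s,G_h)\le H^2(Q_h,P_h)$. Hence $\sum_{\rm kept}P(h)H^2(\hat\pi_h,G_h)\le(8+8B)\epsilon$. Put
$$
X=\min\Big\{1,\sum_tH^2(\hat\pi_{h_t},G_{h_t})\Big\}.
$$
Paths that reach a dropped history have $P$-mass at most $8\epsilon$. Therefore
$$
\mathbb E_PX\le(16+8B)\epsilon.\tag{11}
$$

*Step 2: change measure from $P$ to $G$.* Mark each history $h$ independently with probability $\rho_{\sigma(h)}$. Let $\tilde G$ use $\mu_h$ at marked histories and $P_h$ elsewhere. Averaging the path law of $\tilde G$ over the marks gives $G$.

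Fix the marks and put $Y=\tilde G^h/P^h$ and $\zeta=(p-1)/2$. Proposition 5 gives $\mathbb E_{P^h}Y^{1+\zeta}\le C_B$. Since $0\le X\le1$, it also gives
$$
\mathbb E_{P^h}[YX]\le\int_0^\infty\min\{\mathbb E_{P^h}X,\ C_B\lambda^{-p}\}\,d\lambda\le C_B(\mathbb E_{P^h}X)^{1-1/p}.
$$
Let $\mathcal C$ be the antichain of first marked histories. The policies $\tilde G$ and $P$ agree until they reach $\mathcal C$. Summing over $\mathcal C$, with Hölder's inequality for the first bound, yields
$$
\mathbb E_{\tilde G}X\le\mathbb E_PX+C_BP(\mathcal C)^{1/p}(\mathbb E_PX)^{1-1/p},\qquad
\mathbb E_P(\tilde G/P)^{1+\zeta}\le1+C_BP(\mathcal C).
$$
The average of $P(\mathcal C)$ over the marks is at most $\omega$. Jensen's inequality and (11) give
$$
\mathbb E_GX\le C_BT^{1/p}\epsilon,\qquad \mathbb E_G(G/P)^\zeta\le1+C_BT\epsilon.\tag{12}
$$

*Step 3: return to reverse KL.* Since $\hat\pi/G\le e^{2BT}$, (3), Lemma 7(c), and (12) give
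$$
\mathrm{KL}(\hat\pi\|G)\le36(4+4BT)\,\mathbb E_GX\le C_BT^{1+1/p}\epsilon.
$$
Apply the variational inequality $\mathbb E_{\hat\pi}f\le\mathrm{KL}(\hat\pi\|G)+\log\mathbb E_Ge^f$ with $f=\zeta\log(G/P)$. It gives
$$
R(\hat\pi)=\mathrm{KL}(\hat\pi\|G)+\mathbb E_{\hat\pi}\log\frac GP
\le\Big(1+\frac1\zeta\Big)\mathrm{KL}(\hat\pi\|G)+\frac{C_BT\epsilon}{\zeta}
\le C_BT^{1+1/p}\epsilon.
$$
Since $1/p=\tanh(B/4)$, the bound follows. ∎

## Appendix D. Lower-Bound Constructions

Every construction has one prompt. Success has reward $r_{\max}$ and failure has reward $r_{\min}$. The first token selects a *branch*, and later positions are numbered from $1$. Unspecified positions emit a deterministic filler token, which also pads the completion to length $T$. A *private* state contains one history, so $\hat\pi$ equals $P$ there. The first state is private. Any positive target masses for the branches can be obtained by taking reference masses proportional to the desired mass divided by $z$.

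### D.1 A Recurrent Corridor

Fix $n\ge1$ and let $\theta\in(0,1/2]$ solve $(1-\theta)^n=\theta$. The corridor has a state $u_t$ at each position $t=1,\dots,n$. In $u_t$, the reference exits with probability $\theta$ and otherwise advances. Histories that have exited share one state at each later position.

Branch $0$ enters at $u_1$ and succeeds if it never exits. Branch $j\in\{1,\dots,n\}$ waits, enters at $u_j$, and succeeds if it exits immediately. This context map is recurrent. Give branch $0$ reference mass $m_0$ and each other branch mass $m=(1-m_0)/n$.

Every branch succeeds with reference probability $\theta$, so reward weighting leaves the branch law unchanged. A nondecreasing weight produces a nonnegative combination of $\mu$ and $\mu(\cdot\mid\text{success})$. Their exit probabilities at $u_j$ are $\theta$ and $m/(m+m_0)$. The fitted exit probability is therefore at most
$$
\max\{\theta,\ m/(m+m_0)\}.\tag{13}
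$$

Suppose $n\le\frac13\sqrt B\,e^{B/2}$. Then $\theta e^B\ge n$. Otherwise, $1-\theta\ge e^{-2\theta}$ and $\log B\le B/2$ would give the contradiction
$$
2B/9\ge2n^2e^{-B}>2n\theta\ge\log(1/\theta)>\log(e^B/n)\ge B/4.
$$
Bernoulli's inequality gives $\theta\ge1/(n+1)$. Multiplying these two bounds gives $(\theta e^B)^2\ge e^B/2$.

Under $P$, every branch fails with probability
$$
\varphi=\frac{1-\theta}{\theta e^B+1-\theta}\le\frac1{\theta e^B}.
$$
Let $Q$ choose $j\ge1$ uniformly and always exit. It lies in $\Pi_\sigma$, has pass rate $1$, and equals $P$ conditioned on success outside branch $0$. Hence
$$
R(Q)=-\log(1-m_0)-\log(1-\varphi)\le-\log(1-m_0)+1/n.\tag{14}
$$

*Proof of the lower bound in Theorem 1.* Take $n=1$ and $m_0=1/2$, for any $B>0$. By symmetry, $\hat\pi=\mu$ is uniform on four completions. Thus $R(\hat\pi)=\log\cosh(B/2)$ and $P/\hat\pi\le2$. By (3), $F(\hat\pi)\le\min\{\log2,\,3R(\hat\pi)\}$. It follows that $R(\hat\pi)/F(\hat\pi)\ge c(1+B)$. ∎

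This instance is not realizable. It therefore shows that both factors in (2) are at least a universal constant for all $B>0$ and $T\ge2$, which covers the bounded parameter ranges omitted below.

*Proof of the lower bound in Theorem 2.* Let $B\ge8$. Take
$$
n=\min\{T-1,\lfloor\tfrac13\sqrt B\,e^{B/2}\rfloor\},\qquad m_0=m=\frac1{n+1}.
$$
Then $R(Q)\le2/n$ by (14). By (13), each branch $j\ge1$ fails under $\hat\pi$ with probability at least $1/2$. The chain rule and data processing give
$$
R(\hat\pi)\ge\frac n{n+1}\Big(\frac12\log\frac1\varphi-\log2\Big)
\ge\frac12\Big(\frac{B-\log2}4-\log2\Big)\ge\frac B{16}.
$$
The ratio is at least $Bn/32$. ∎

*Proof of Proposition 3.* Take $m_0=n^{-1/2}$. Then $m/(m+m_0)\le n^{-1/2}$. Also $\theta\le n^{-1/2}$, because $(1-n^{-1/2})^n\le e^{-\sqrt n}\le n^{-1/2}$. By (13), the fitted pass rate is at most $m_0+n^{-1/2}$. Equation (14) bounds the comparator's gap. ∎

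### D.2 A Walk with Reversed Drift

*Proof that $\kappa_{\rm all}\ge c_BT$.* One branch always fails. It emits independent steps $\pm1$, with $+1$ having reference probability $1/(1+b)$, until their sum reaches $-1$. On this branch $P$ follows $\mu$. Let $m_t$ be the probability that it makes a $t$-th step. The expected hitting time gives $\sum_tm_t\le(b+1)/(b-1)$.

For each $t\le T-1$, another branch makes a single step at position $t$ with the same reference law, and succeeds on $+1$. Under $P$, that step is $+1$ with probability $b/(1+b)$. Give the walk target mass proportional to $1$ and branch $t$ target mass proportional to $2m_t$. Merge all histories that make a step at position $t$, and keep all others private.

By (1), the fit emits $+1$ with probability $(1+2b)/(3+3b)>1/2$. Its walk survives to the end with probability at least $c_B$ and pays at least $c_B$ nats per step. Thus $R(\hat\pi)\ge c_BT$, whereas $F(\hat\pi)\le F(\mu)\le B$. ∎

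### D.3 A Ladder Attaining the Horizon Exponent

*Proof of the remaining claims in Theorem 4.* Let $T\ge10$ and $n=\lfloor(T-2)/4\rfloor$. Define
$$
\Delta_j=\frac3{(b+1)(j+3)},\qquad
m_j=\prod_{i<j}\big(1-(b+1)\Delta_i\big)=\frac6{j(j+1)(j+2)}.
$$
Let $J$ be the least integer with $m_{J+1}\le1/n$. Then $1\le J\le n$ and $m_{J+1}>1/(4n)$. Also $\sum_j\Delta_j^2<\infty$ and $\sum_jm_j/\Delta_j\le3(b+1)$.

There are two kinds of shared state, and all other states are private. State $(i,j)$, for $i\le n$ and $j\le J$, lies at position $i+2j$. There the reference emits "stop" with probability $\delta_j=\Delta_j/(1-b\Delta_j)$ and "continue" otherwise. State $v_k$, for $k\le n$, lies at position $3n+k$. There the reference flips a fair coin.

There are three kinds of branch.

- **Runner $i\le n$** has target mass proportional to $1$ and plays rounds $j=1,\dots,J$. At position $i+2j-1$, a private token ends the run in failure with reference probability $b\Delta_j$. Otherwise the runner enters $(i,j)$, where "stop" ends the run in success. A runner that survives all rounds passes through $v_1,\dots,v_n$. A final private token then gives success with reference probability $1/(b+1)$, independently of the coins.
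- **Drifter $j\le J$** has target mass proportional to $m_j/\Delta_j$. It passes through $(1,j),\dots,(n,j)$ whatever it emits, and it always fails.
- **Trainer $k\le n$** has target mass proportional to $1$. It visits $v_k$ and succeeds on heads.

*The target.* A surviving runner has $z=\frac1{b+1}\,b+\frac b{b+1}\,b^{-1}=1$. Backward induction gives $z=1$ at the start of each round, since
$$
b\Delta_j\cdot b^{-1}+\Delta_j\cdot b+1-(b+1)\Delta_j=1.
$$
By (4), round $j$ ends under $P$ in failure with probability $\Delta_j$ and in success with probability $b\Delta_j$. A runner therefore reaches round $j$ with probability $m_j$. At $(i,j)$ it stops with probability $\delta_j'=b\Delta_j/(1-\Delta_j)$. Since $(b+1)\Delta_j\le3/4$, both $\delta_j$ and $\delta_j'$ are at most $3/4$. The drifters' tokens and the runners' coins follow $\mu$, because they do not affect the reward.

*The comparator.* Let $E$ be the event that the completion is neither a drifter nor a surviving runner, and put $Q=P(\cdot\mid E)$. Each state contains at most one history of positive $Q$-probability, so $Q$ is realized in $\Pi_\sigma$. The surviving runners have total unnormalized mass $nm_{J+1}\le1$. Hence
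$$
R(Q)=-\log P(E)\le\log\frac{2n+3(b+1)}{2n-1}\le C_B/n.
$$

*The fit.* The runner contributes at most a fraction $\Delta_j$ of the mass at $(i,j)$. By (1), the fitted stop probability satisfies $\hat\delta_j\le3/4$ and
$$
\hat\delta_j\le\delta_j+\Delta_j\delta_j'\le\Delta_j+8b\Delta_j^2.
$$
The private failure probability remains $\Delta_j$. Using $\log(1-t)\ge-t-2t^2$ on $[0,3/4]$, a runner survives under $\hat\pi$ with probability
$$
\prod_{j\le J}(1-\Delta_j)(1-\hat\delta_j)
\ge c_B\exp\Big(-2\sum_{j\le J}\Delta_j\Big)
\ge c_B\,m_{J+1}^{2/(b+1)}\ge c_B\,n^{-2/(b+1)}.
$$

At $v_k$, the trainer contributes at least half of the mass. The fitted probability of heads is thus at least $\frac12+\frac14\tanh(B/2)$. A surviving runner's target coin is fair, so each of its $n$ coins adds at least $c_B$ to the reverse KL. The runner branches have total probability at least $c_B$. The chain rule gives
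$$
R(\hat\pi)\ge c_B\,n^{1-2/(b+1)}=c_B\,n^{\tanh(B/4)}.
$$
Since $n$ is of order $T$, dividing by $R(Q)$ proves the lower bound on $\Gamma_{\rm all}$. ∎

### D.4 Other Static Weights

*Proof of Corollary 6.* Fix a hard instance used for $\Gamma$, with fitted gap $R_0$ and best in-class gap $R_0^*$.

For the first family, let $\tilde P$ be the normalized product of the sampler and the weight. If $\tilde P=P$, the fit is (1), and the lower bound applies. Otherwise replace $\sigma$ by the map that makes every history private. This map is recurrent and realizable. The rule still fits $\tilde P$ and has positive gap, so its factor is infinite.

For the second family, add a branch that flips one private fair coin and succeeds on heads. Give the old branches total target mass $\lambda$, in their old proportions. This preserves recurrence, and the best gap is at most $\lambda R_0^*$. Normalize the two reward weights to sum to one. Let $\lambda\to0$ along a sequence on which they converge. The weighted mass of the new branch tends to one.

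If the limiting weights are not the Boltzmann weights, the fitted coin stays away from its target law. The fitted gap is then bounded below, and the ratio diverges. Otherwise the fit enters the old branches with probability $(1+o(1))\lambda$, and its conditional law there converges to the old $\hat\pi$. Its gap is at least $(1-o(1))\lambda R_0$. In either case, the worst-case factor is at least $R_0/R_0^*$. ∎
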